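# Truncated Linear Decision Rules Attain the Approximation Threshold of Two-Stage Distributionally Robust Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many two-stage distributionally robust optimization (DRO) problems, a firm buys resources and allocates them after demand is observed. The truncated linear decision rule (TLDR) of Lin, Long, Nguyen and Qi earmarks every resource in advance, and so forgoes all pooling. We ask how much revenue this rule loses at a fixed scale, and whether any efficient method can lose less. For every convex model of marginal ambiguity, under expectation or conditional value-at-risk, and with one price per demand class, we show that the worst-case ratio of the TLDR is exactly the best ratio achievable in polynomial time, unless P = NP. This holds both for estimating revenue and for choosing first-stage decisions. Under mean–variance ambiguity, let $\rho$ bound the coefficients of variation, let $\alpha$ be the standard risk coefficient, and put $T=(1+\rho^2)/(1-\alpha^2\rho^2)$. The threshold is $1/(1+\ln T)$ when $\alpha\rho<1$ and $T\ge e$, and it is zero when $\alpha\rho\ge1$. For a risk-neutral firm it is $1-\rho/2+O(\rho^{3/2})$ as $\rho\to0$. A forecasting team that knows nothing about operations attains these ratios by sending at most one more scenario than there are demand classes.

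## 1. Introduction

A firm that stocks components before it sees demand can earmark them for products, or it can pool them and assign them once orders arrive. Pooling earns more, but its value depends on the dependence between demands, which is hard to estimate. A cautious firm therefore specifies only marginal information and plans against the worst joint distribution.

Lin et al. (2024) study this problem for packing recourse with known means and bounded variances. They show that a two-point forecast induces asymptotically optimal decisions when the coefficients of variation tend to zero. Their proof uses the TLDR $d\mapsto\min\{v,Ud\}$, which is an earmarking policy. The same rule is the benchmark in their first experiment. This raises the question of how good the benchmark is. Since it never moves an idle resource to another product, one would expect a stronger convex relaxation to have a better guarantee. We prove that no polynomial-time method has one, unless P = NP.

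Earlier work on two-stage DRO has largely concerned exact solutions. Bertsimas et al. (2010) prove NP-hardness for moment models with random right-hand sides. Long et al. (2024), Georghiou et al. (2026) and Leclère (2026) give conditions under which affine rules or their variants are exact, and Qi and Yang (2026) give an a posteriori test.

The closest approximation results are in robust optimization. Bertsimas et al. (2015) characterize the gap of static solutions for uncertain packing constraints. Awasthi et al. (2019) bound that gap polylogarithmically for a class of uncertainty sets and prove logarithmic hardness. El Housni and Goyal (2021) show that affine rules match the known hardness for budgeted sets up to a constant factor. For the model studied here, we know of no published result that identifies the gap of a decision rule with the approximation threshold.

Our proofs use several existing ideas. Turning a gap example into a hardness result is the principle behind Raghavendra (2008), who assumes the Unique Games Conjecture. Our reduction starts from Label Cover and descends from the partition systems of Feige (1998), as developed by Dudycz et al. (2020) and Barman et al. (2021). The new step is a coupling which shows that, on unsatisfiable inputs, all product types face nearly the same distribution of shadow prices. The passage from values to decisions uses the pruning argument for membership-comparable sets (Beigel et al. 1995, Ogihara 1995). Our forecast joins the two-point laws of Scarf (1958) comonotonically, as is customary under supermodularity (Long et al. 2024). The logarithm comes from an equal-revenue price ladder, as in Ball and Queyranne (2009).

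**Contributions.**

- For every marginal ambiguity model, the worst-case ratio of the TLDR is determined by instances with one resource. Exceeding this ratio by any constant on general instances is NP-hard, even if only a first-stage decision is requested.
- For mean–variance ambiguity, the ratio is independent of all dimensions, and we compute it in the regimes stated in the abstract. A constant-factor approximation exists if and only if $\alpha\rho<1$, unless P = NP.
- In those regimes, a forecast with at most $N_d+1$ scenarios attains the threshold through one linear program. No efficient centralized planner has a better worst-case ratio.

Section 2 sets up the model. Section 3 treats general marginal ambiguity, Section 4 treats moment-based sets, and Section 5 concludes. The appendix contains all proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Inequalities and minima of vectors are taken by coordinate. For a distribution $\nu$ on $\mathbb R_+$, $\nu^{-1}$ is its quantile function. The $i$-th marginal of $\mathbb P$ is $\mathbb P_i$.

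## 2. Preliminaries

The firm chooses $x$ in a polytope $\mathcal X(b)=\{x\ge0:Gx\le b\}$ at cost $c^\top x$. After observing $d\in\mathbb R_+^{N_d}$, it earns
$$R(x,d)=\max\{p^\top y:\ y\ge0,\ Ay\le x,\ Hy\le d\}.$$
We call the coordinates of $y$ *activities*.

**Assumption 1 (Recourse structure).** The data $p,A,H$ are nonnegative, $A$ has no zero column, and every column of $H$ has exactly one nonzero entry.

The condition on $H$ is Assumption 3(i) of Lin et al. (2024). We impose Assumption 1 throughout and rescale activities so that the nonzero entries of $H$ equal one. Activity $j$ serves demand $i(j)$, and $J_i$ is the set of activities serving $i$. Demands with empty $J_i$ are discarded.

An instance has *posted prices* if $p_j=r_{i(j)}$ for some vector $r$. This is automatic when $H=I$. It also covers free upgrades and fulfillment from several warehouses.

**Definition 1 (Marginal family).** A marginal family $\mathbb F$ is a collection of nonempty convex sets of distributions on $\mathbb R_+$, closed under positive scaling of demand, such that the means within each set are bounded. An instance over $\mathbb F$ has ambiguity set
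$$\mathcal A=\{\mathbb P:\ \mathbb P_i\in F_i\text{ for all }i\},\qquad F_i\in\mathbb F.$$

Examples are known marginals, mean–variance sets, mean–support sets and one-dimensional Wasserstein balls.

Fix $\beta\in(0,1]$. A bounded revenue $X$ is valued by the mean of its lowest $\beta$-fraction:
$$\mathbb L_{\mathbb P}[X]=\min_{\mathbb Q:\ \beta\mathbb Q\le\mathbb P}\mathbb E_{\mathbb Q}X=\max_s\Big\{s-\tfrac1\beta\mathbb E_{\mathbb P}(s-X)_+\Big\}.\tag{1}$$
Here $\mathbb Q$ ranges over probability distributions. This is minus the conditional value-at-risk of $-X$, and $\beta=1$ gives the expectation. Its standard risk coefficient is $\alpha=\sqrt{(1-\beta)/\beta}$. Define
$$\mathrm{Rev}(x)=\inf_{\mathbb P\in\mathcal A}\mathbb L_{\mathbb P}[R(x,d)],\qquad \mathrm{TL}(x)=\sup_{\substack{v,U\ge0\\ Av\le x,\ HU\le I}}\ \inf_{\mathbb P\in\mathcal A}\mathbb L_{\mathbb P}\big[p^\top\min\{v,Ud\}\big].$$
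The DRO problem is $\mathrm{OPT}=\min_{x\in\mathcal X(b)}\{c^\top x-\mathrm{Rev}(x)\}$. The constraints on $(v,U)$ make the rule feasible, so $\mathrm{TL}\le\mathrm{Rev}$.

For a set $F$ of distributions, let
$$f_F(v)=\inf_{\nu\in F}\mathbb E_\nu\min\{v,d\},\qquad F^\beta=\{\nu:\ \beta\nu\le\nu'\text{ for some }\nu'\in F\}.$$
The function $f_F$ is concave and finite on $\mathbb R$.

**Lemma 1 (Risk as ambiguity).** The sets $F^\beta$, $F\in\mathbb F$, form a marginal family. Replacing each $F_i$ by $F_i^\beta$ and $\beta$ by $1$ changes neither $\mathrm{Rev}$ nor $\mathrm{TL}$. For $v\ge0$,
$$f_{F^\beta}(v)=\max_{0\le s\le v}\frac{f_F(s)-(1-\beta)s}{\beta}.$$

**Lemma 2 (Separable form).** With posted prices and $\beta=1$,
$$\mathrm{TL}(x)=\max\Big\{\sum_i r_if_{F_i}\big((Hv)_i\big):\ v\ge0,\ Av\le x\Big\}.\tag{2}$$

Optimizing the TLDR jointly with $x$ is therefore a convex program for every $\beta$. It is tractable whenever the univariate functions $f_F$ are. For mean–variance sets it is a second-order cone program, by Proposition 6 of Lin et al. (2024).

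## 3. The Approximation Threshold for Marginal Ambiguity Sets

### 3.1. An Optimal Rule

**Definition 2 (Earmarking ratio).** A *single-resource instance* has $H=I$, $A=(1,\dots,1)$ and $x=1$. The ratio $\gamma_\beta(\mathbb F)$ is the infimum of $\mathrm{TL}/\mathrm{Rev}$ over such instances with $\mathrm{Rev}>0$.

We exclude the trivial families for which no such instance exists.

**Theorem 1 (Optimality of the TLDR).** *Let $\mathbb F$ be a marginal family, let $\beta\in(0,1]$, and put $\gamma=\gamma_\beta(\mathbb F)$. Consider instances over $\mathbb F$ with posted prices, and fix $\varepsilon>0$.*

*(i) For every $x\ge0$, $\mathrm{TL}(x)\ge\gamma\,\mathrm{Rev}(x)$. Hence a maximizer $x^\star$ of $\mathrm{TL}(x)-c^\top x$ over $\mathcal X(b)$ satisfies*
$$\mathrm{Rev}(x^\star)-c^\top x^\star\ \ge\ \gamma\,\mathrm{Rev}(x)-c^\top x\qquad\text{for all }x\in\mathcal X(b).$$

*(ii) Unless P = NP, no polynomial-time algorithm, given $x$, always returns a number in $[(\gamma+\varepsilon)\mathrm{Rev}(x),\mathrm{Rev}(x)]$. This holds even when $H=I$.*

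*(iii) Unless P = NP, no polynomial-time algorithm always returns an $x\in\mathcal X(b)$ with $\mathrm{Rev}(x)\ge(\gamma+\varepsilon)\max_{\mathcal X(b)}\mathrm{Rev}$.*

The hard instances use only rational rescalings of finitely many members of $\mathbb F$, fixed once $\varepsilon$ is fixed. The hardness therefore does not come from the description of the marginals.

For a firm spending a fixed budget ($c=0$), $\gamma$ is the exact approximation threshold of the DRO problem whenever the $f_F$ are tractable. For general $c$, part (i) discounts only the revenue. Remark 2 shows that net profit admits no multiplicative approximation.

### 3.2. Proof of Theorem 1

By Lemma 1 we take $\beta=1$, and we write $f_i=f_{F_i}$. We bound the achievable ratio from below by aggregating resources, and from above by a reduction.

#### 3.2.1. A Lower Bound

**Proposition 1 (Aggregation).** *Given an instance with posted prices, a nonzero $x\ge0$ and $\eta>0$, there is a single-resource instance over $\mathbb F$ whose values satisfy $\mathrm{Rev}'\ge\mathrm{Rev}(x)$ and $\mathrm{TL}'\le\mathrm{TL}(x)+\eta$.*

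#### 3.2.2. An Upper Bound

A *seed* is a single-resource instance $(p_i,F_i)_{i\in[n]}$ with positive rational prices. Let $\overline V$ be its value of $\mathrm{Rev}$, and put
$$\bar p=\max_ip_i,\qquad \psi_i=\sup_{v\ge0}\{p_if_i(v)-v\},\qquad \underline V=1+\sum_i\psi_i.$$
Thus $\psi_i$ is the robust newsvendor profit of product $i$ at unit cost.

**Lemma 3 (Choice of seed).** Some seed satisfies $\underline V<(\gamma+\varepsilon)\overline V$.

The two values have a dual interpretation. Nature can hold revenue to $\underline V$ if each product type may have its own distribution of shadow prices with mean one. If all types must share one distribution, nature cannot go below $\overline V$. We build a network in which deciding between these situations is NP-hard.

A Label Cover instance $\mathcal L$ consists of a biregular bipartite graph on $\mathcal U\cup\mathcal W$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. Labels $a(u)\in\Sigma$ and $\ell(w)\in\Gamma$ satisfy $e=(u,w)$ if $\pi_e(a(u))=\ell(w)$. The largest fraction of edges that one labeling satisfies is $\mathrm{val}(\mathcal L)$. We use the following result (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity).

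> For every $\delta>0$ there are fixed alphabets and a polynomial-time map from Boolean formulas to Label Cover instances such that satisfiable formulas give value $1$ and unsatisfiable formulas give value at most $\delta$.

Fix a seed and let $q_i=\max\{p_i,1\}$. Choose positive integers $B,M$ such that every $Bq_i$ and $M/q_i$ is an integer, and put $m=BM$. For each $i$, fix a map $z_i:[m]\to\mathbb Z_M$ that takes each of the values $0,\dots,M/q_i-1$ exactly $Bq_i$ times.

A *test* $t=(w,e_1,\dots,e_m,\omega)$ consists of a vertex $w\in\mathcal W$, edges $e_j=(u_j,w)$ with repetitions allowed, and a map $\omega:\Gamma\to\mathbb Z_M$. Let $\mathcal T$ be the set of tests. The instance $\mathcal I(\mathcal L)$ has $H=I$ and the following data.

- There is a resource for each $(u,a,s)\in\mathcal U\times\Sigma\times\mathbb Z_M$. Every entry of the capacity vector $x^0$ is $1/|\mathcal U|$.
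- There is a product for each $(i,t)\in[n]\times\mathcal T$. Its price is $p_i$, and its marginal set is $F_i$ scaled by $1/|\mathcal T|$.
- For each $j\in[m]$ and $a\in\Sigma$, a unit of product $(i,t)$ uses $1/B$ units of resource $\big(u_j,\,a,\,\omega(\pi_{e_j}(a))+z_i(j)\big)$. Repeated uses add up.

Since $m$, $M$ and the alphabets are constants, the instance has polynomial size.

**Proposition 2 (Completeness).** *If $\mathrm{val}(\mathcal L)=1$, then $\mathrm{Rev}(\xi x^0)\le\xi+\sum_i\psi_i$ for all $\xi\ge0$. In particular, $\mathrm{Rev}(x^0)\le\underline V$.*

**Proposition 3 (Soundness).** *If $\mathrm{val}(\mathcal L)\le\delta$, then*
$$\mathrm{Rev}(x^0)\ge\overline V-\Delta,\qquad\text{where }\Delta=nm(1+\bar p^2)\delta^{1/4}.$$

Hardness of evaluation does not by itself make decisions hard, because the firm can divide its budget among the options. We therefore offer it many options that serve the same demands.

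**Proposition 4 (Selection).** *Fix $K\ge2$ and $\delta>0$. From formulas $\chi_1,\dots,\chi_K$ one can construct, in polynomial time, an instance with posted prices and efficiently computable shares $\xi_k(x)\ge0$ such that $\sum_k\xi_k(x)\le1$ on $\mathcal X(b)$. If $\chi_k$ is the only unsatisfiable formula, then*
$$\max_{\mathcal X(b)}\mathrm{Rev}\ge\overline V-\Delta\qquad\text{and}\qquad\mathrm{Rev}(x)\le\underline V+\bar p\,\xi_k(x)\ \text{ for all }x\in\mathcal X(b).$$

Appendix A.1 derives Theorem 1 from these statements.

## 4. Explicit Thresholds for Moment-Based Ambiguity Sets

Let $\mathbb F_\rho$ consist of the sets of distributions on $\mathbb R_+$ with mean $\mu>0$ and variance at most $\sigma^2$, where $\sigma\le\rho\mu$. Instances over $\mathbb F_\rho$ have the moment-based ambiguity set of Lin et al. (2024), with $\rho_i=\sigma_i/\mu_i\le\rho$.

### 4.1. A Nested Mechanism

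Put $h_i=1+\rho_i^2$. The *nested mechanism* sends the law $\mathbb P^\circ$ of
$$d_i(\zeta)=\mu_ih_i\,\mathbf 1\{\zeta\le1/h_i\},\qquad \zeta\text{ uniform on }(0,1).\tag{3}$$
This law belongs to $\mathcal A$, has at most $N_d+1$ atoms, and depends only on $(\mu,\sigma)$. When all $\rho_i$ are equal and positive, it is the mechanism $M_{\sigma,\tau_{\max}}$ of Lin et al. Write $\mathrm{Rev}^\circ(x)=\mathbb L_{\mathbb P^\circ}[R(x,d)]$.

For $\alpha\rho<1$, let $T=(1+\rho^2)/(1-\alpha^2\rho^2)$ and $L=1+\ln T$, and define
$$\varphi=\begin{cases}1/L&\text{if }T\ge e,\\[2pt] \tfrac12\Big(1+T/L-\sqrt{\rho^2+(T/L-1)^2}\Big)&\text{if }T<e,\ \beta=1,\\[2pt] 1/2&\text{if }T<e,\ \beta<1.\end{cases}$$
The operations team chooses $x^\circ\in\mathcal X(b)$ to maximize $\varphi\,\mathrm{Rev}^\circ(x)-c^\top x$. By (1), this is a linear program. When $c=0$, the factor $\varphi$ does not affect the decision.

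**Theorem 2 (Mean–variance threshold).** *Let $\gamma=\gamma_\beta(\mathbb F_\rho)$.*

*(i) If $\alpha\rho<1$, then $\varphi\le\gamma\le1/L$. In particular,*
$$\gamma=\Big(1+\ln\frac{1+\rho^2}{1-\alpha^2\rho^2}\Big)^{-1}\qquad\text{if also }\ \rho^2\ge\frac{e-1}{1+e\alpha^2}.$$

*(ii) If $\alpha\rho\ge1$, then $\gamma=0$.*

*(iii) If $\beta=1$, both $\varphi$ and $\gamma$ equal $1-\rho/2+O(\rho^{3/2})$ as $\rho\to0$.*

*(iv) If $\alpha\rho<1$, then, with or without posted prices,*
$$\mathrm{Rev}(x^\circ)-c^\top x^\circ\ge\varphi\,\mathrm{Rev}(x)-c^\top x\qquad\text{for all }x\in\mathcal X(b).$$

*The hardness statements of Theorem 1 hold with rational $\mu$ and $\sigma$.*

Table 1 evaluates these formulas. Its fourth row uses the risk level and the largest coefficient of variation in the synthetic robustness experiment of Lin et al. These are worst-case ratios over all networks, and a particular network may do much better.

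**Table 1.** Best polynomial-time ratio, assuming P ≠ NP.

| $\beta$ | $\rho$ | Ratio |
|---|---|---|
| $1$ | small | $1-\rho/2+O(\rho^{3/2})$ |
| $1$ | $1$ | between $0.582$ and $0.591$ |
| $1$ | $2$ | $1/(1+\ln5)\approx0.383$ |
| $0.05$ | $\sqrt{0.05}\approx0.224$ | $1/(1+\ln21)\approx0.247$ |
| $0.05$ | at least $1/\sqrt{19}\approx0.229$ | $0$ |

Under the scaling of Lin et al., the $k$-th problem has coefficients of variation at most $\rho k^{s/2-1}$. For $c=0$ and $\beta=1$, their analysis of the expectation mechanism gives a relative loss of at most $\frac12\rho k^{s/2-1}$. By part (iii), no polynomial-time method improves the exponent or the constant $\frac12$ uniformly over networks. Theorem 2 also applies at $s=2$, which their theorem excludes.

### 4.2. Proof of Theorem 2

#### 4.2.1. A Lower Bound

We average the optimal recourse decisions under $\mathbb P^\circ$, giving extra weight to rare high-demand scenarios. The average supplies the caps of a TLDR.

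**Proposition 5 (Sandwich).** *If $\alpha\rho<1$, then for every instance over $\mathbb F_\rho$ and every $x\ge0$,*
$$\varphi\,\mathrm{Rev}^\circ(x)\le\mathrm{TL}(x)\le\mathrm{Rev}(x)\le\mathrm{Rev}^\circ(x).$$

#### 4.2.2. An Upper Bound

**Proposition 6 (Gap instances).** *If $\alpha\rho<1$, then $\gamma\le1/L$. If $\beta=1$, then $\gamma\le1-\rho/2+O(\rho^{3/2})$.*

Appendix A.2 proves both propositions and the theorem. We end this section with two remarks.

**Remark 1 (The two-point mechanism).** Let $\beta=1$, $c=0$ and $A=H=I$, with budget $x_1+x_2+x_3\le1$. Give the products a common large mean $\mu$, prices $(1,1+\eta,0)$, and coefficients of variation $(0,\rho',\rho)$ with $\rho'<\rho$. Consider $M_{\varsigma,\tau}$ with the tuning $\varsigma=\kappa\sigma$ recommended by Lin et al. For every admissible $(\kappa,\tau)$, both scenarios have $d_2\ge\mu(1-\rho'/\rho)\ge1$. The whole budget then goes to product 2 and earns at most $(1+\eta)/(1+\rho'^2)$, whereas product 1 would earn $1$. The guarantee of that mechanism is thus at most $1/(1+\rho^2)$, compared with $1/(1+\ln(1+\rho^2))$ for (3) when $\rho^2\ge e-1$.

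**Remark 2 (Net profit).** Let $\rho>0$. The first construction in the proof of Proposition 6, with any admissible $T>1$ and prices rounded down slightly, gives a seed with all $\psi_i=0$ and $\overline V>1$. Restrict the first stage of $\mathcal I(\mathcal L)$ to $\xi x^0$ with $\xi\in[0,1]$, at cost $\xi$. For small $\delta$, Propositions 2 and 3 give $\mathrm{OPT}=0$ for satisfiable formulas and $\mathrm{OPT}<0$ otherwise. Optimal net profit is therefore NP-hard to approximate within any factor.

## 5. Conclusion

Under marginal ambiguity and posted prices, pooling can earn substantially more than earmarking, but no efficient algorithm can turn this advantage into a better worst-case ratio unless P = NP. For mean–variance sets, the ratio depends only on the coefficient of variation and the risk level. When $T<e$, Theorem 1 still shows that the TLDR is optimal, but we have only bounds on its ratio, together with a first-order expansion for $\beta=1$. Sets that constrain dependence, including the joint Wasserstein ball of Lin et al., are outside our analysis.

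## Appendix A. Proofs

We use two standard results.

- **Duality** (Rockafellar 1970, Theorem 28.2). If a finite concave function on $\mathbb R^N$ has a finite supremum under feasible affine constraints, then Lagrange multipliers exist and there is no duality gap.
- **Minimax** (Fan 1953). Suppose a real function is continuous and concave in a variable ranging over a compact interval, and affine in a variable ranging over a convex set. Then the maximum over the first variable commutes with the infimum over the second.

### A.1. Proofs for Marginal Ambiguity Sets

**Proof of Theorem 1.** (i) We may assume $\mathrm{Rev}(x)>0$, so $x\ne0$. Proposition 1 gives
$$\mathrm{TL}(x)+\eta\ge\mathrm{TL}'\ge\gamma\,\mathrm{Rev}'\ge\gamma\,\mathrm{Rev}(x)$$
for every $\eta>0$. The claim about $x^\star$ follows because $\mathrm{Rev}(x^\star)\ge\mathrm{TL}(x^\star)$.

(ii) Take the seed of Lemma 3. The numbers $n,m,\bar p$ do not depend on $\delta$, so we can fix $\delta>0$ and $K\ge2$ with
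$$\underline V+\bar p/K<(\gamma+\varepsilon)(\overline V-\Delta).\tag{4}$$
By Propositions 2 and 3, the algorithm's output is at most $\underline V$ for satisfiable formulas and at least $(\gamma+\varepsilon)(\overline V-\Delta)$ for unsatisfiable ones. It therefore decides satisfiability.

(iii) Run the supposed algorithm on the instance of Proposition 4. If $\chi_k$ is the only unsatisfiable formula, (4) forces $\xi_k(x)>1/K$. Some index always has share at most $1/K$. So in polynomial time we can name an index $k$ for which the statement "$\chi_k$ is the only unsatisfiable formula" is false.

Now let $\chi'_1,\dots,\chi'_K$ be arbitrary formulas, and apply this procedure to $\chi_k=\bigvee_{k'\ne k}\chi'_{k'}$. If $\chi'_k$ were the only satisfiable primed formula, then $\chi_k$ would be the only unsatisfiable unprimed one. Deleting the named $\chi'_k$ therefore preserves whether some primed formula is satisfiable.

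To decide a formula, keep a list of its restrictions, starting with the formula itself. For each variable in turn, replace every member by its two restrictions. Then delete members as above until fewer than $K$ remain. The original formula is satisfiable if and only if the final list contains the constant true. The procedure takes polynomial time, so P = NP. ∎

**Proof of Lemma 1.** The set $F^\beta$ is convex and contains $F$. Its means are at most $1/\beta$ times the bound for $F$, and the construction commutes with scaling.

If $\beta\mathbb Q\le\mathbb P\in\mathcal A$, then $\mathbb Q_i\in F_i^\beta$ for all $i$. Conversely, suppose $\beta<1$ and $\beta\mathbb Q_i\le\nu'_i\in F_i$ for all $i$. Then
$$\mathbb P=\beta\mathbb Q+(1-\beta)\bigotimes_i\frac{\nu'_i-\beta\mathbb Q_i}{1-\beta}$$
lies in $\mathcal A$ and dominates $\beta\mathbb Q$. The first formula in (1) now gives the second claim.

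For $X=\min\{v,d\}$, the maximum in (1) is attained in $[0,v]$. There the objective equals $(\mathbb E\min\{s,d\}-(1-\beta)s)/\beta$. The minimax theorem gives the formula for $f_{F^\beta}$. ∎

**Proof of Lemma 2.** The constraints $U\ge0$ and $HU\le I$ say that $y_j=\min\{v_j,u_jd_{i(j)}\}$, where $u_j\ge0$ and $\sum_{j\in J_i}u_j\le1$. Hence
$$\sum_{j\in J_i}y_j\le\min\{(Hv)_i,d_i\},$$
with equality for $u_j=v_j/(Hv)_i$, reading $0/0$ as $0$. The resulting revenue is separable in $d$. Its worst-case expectation is therefore the sum of the marginal worst cases. ∎

**Proof of Proposition 1.** For $\lambda\ge0$, put $w_i=\min_{j\in J_i}(A^\top\lambda)_j$. The dual function of (2) is
$$D(\lambda)=\lambda^\top x+\sum_i\sup_{z\ge0}\{r_if_i(z)-w_iz\},$$
and $\min D=\mathrm{TL}(x)$. Increasing $\lambda$ cannot increase the suprema. We can thus choose a strictly positive $\lambda$ with $D(\lambda)\le\mathrm{TL}(x)+\eta$. Then $\lambda^\top x>0$ and every $w_i>0$.

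Consider the instance with $H=I$, prices $r$, the same marginal sets, and the single constraint $w^\top z\le\lambda^\top x$. A feasible $y$ in the original instance gives a feasible $z=Hy$ with equal revenue, so $\mathrm{Rev}'\ge\mathrm{Rev}(x)$. Weak duality with multiplier one gives $\mathrm{TL}'\le D(\lambda)$. The change of units $z_i\mapsto w_iz_i/\lambda^\top x$ puts this instance in the form of Definition 2. ∎

**Proof of Lemma 3.** Take a single-resource instance with $\mathrm{TL}<(\gamma+\varepsilon)\mathrm{Rev}$, and delete products with zero price. As in the preceding proof, some scalar $\lambda>0$ has $D(\lambda)<(\gamma+\varepsilon)\mathrm{Rev}$. Dividing all prices by $\lambda$ gives $\underline V<(\gamma+\varepsilon)\overline V$. Both sides are continuous in the prices, since each $f_i$ is bounded on $\mathbb R_+$ and total sales are at most one. So the prices can be made rational. ∎

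For the next proofs, let $\lambda\ge0$ be a vector of resource prices in $\mathcal I(\mathcal L)$. The resources in one unit of product $(i,t)$ cost
$$Z_{i,t}(\lambda)=\frac1B\sum_{j=1}^m\sum_{a\in\Sigma}\lambda\big(u_j,a,\omega(\pi_{e_j}(a))+z_i(j)\big).$$
Linear programming duality gives
$$R(x,d)=\min_{\lambda\ge0}\Big\{\lambda^\top x+\sum_{i,t}d_{i,t}\big(p_i-Z_{i,t}(\lambda)\big)_+\Big\}.\tag{5}$$
The *flat prices* $\lambda\equiv\bar p/(M|\Sigma|)$ satisfy $\lambda^\top x^0=\bar p$ and $Z_{i,t}=\bar p$. Hence $R(x^0,d)\le\bar p$, and every minimizer of (5) at $x^0$ has $\lambda^\top x^0\le\bar p$.

**Proof of Proposition 2.** Let $a(\cdot),\ell(\cdot)$ satisfy every edge, and choose $\nu_i\in F_i$. Draw $s\in\mathbb Z_M$ and $\zeta\in(0,1)$ independently and uniformly. Let $\lambda$ be the indicator of the resources $(u,a(u),s)$, $u\in\mathcal U$. Then $\lambda^\top x^0=1$.

For each test $t$, the variable
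$$\zeta_t=\frac{\big((s-\omega(\ell(w)))\bmod M\big)+\zeta}{M}$$
is uniform on $(0,1)$. Since $\pi_{e_j}(a(u_j))=\ell(w)$ for all $j$,
$$Z_{i,t}(\lambda)=\tfrac1B\,\#\{j:\ z_i(j)=s-\omega(\ell(w))\}=q_i\,\mathbf 1\{\zeta_t<1/q_i\}.\tag{6}$$
Set $d_{i,t}=\nu_i^{-1}(1-\zeta_t)/|\mathcal T|$. The joint law of these demands lies in $\mathcal A$, so (5) gives
$$\mathrm{Rev}(\xi x^0)\le\xi+\sum_ip_i\int_0^{1-1/q_i}\nu_i^{-1}(u)\,du.$$

If $p_i\le1$, the $i$-th term is $0\le\psi_i$. Otherwise it equals $p_i\mathbb E_{\nu_i}\min\{v,d\}-v$ at $v=\nu_i^{-1}(1-1/p_i)$. By Markov's inequality, this $v$ lies in $[0,p_i\bar\mu_i]$, where $\bar\mu_i$ bounds the means in $F_i$. The infimum of the term over $\nu_i$ is therefore at most
$$\inf_{\nu\in F_i}\ \max_{0\le v\le p_i\bar\mu_i}\{p_i\mathbb E_\nu\min\{v,d\}-v\}\le\psi_i,$$
by the minimax theorem. ∎

The next lemma is the main step toward Proposition 3.

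**Lemma 4 (Common shadow price).** Suppose $\mathrm{val}(\mathcal L)\le\delta$, and let $\lambda\ge0$ satisfy $\lambda^\top x^0\le\bar p$. There is a distribution on $\mathbb R_+$ with mean $\lambda^\top x^0$ that has the following property. For each $i$, a variable $\Lambda_i$ with this distribution can be coupled with a uniform test $t$ so that
$$\mathbb E\min\{|Z_{i,t}(\lambda)-\Lambda_i|,\ \bar p\}\le m(1+\bar p^2)\delta^{1/4}.$$

**Proof of Lemma 4.** In a uniform test, $w$ is uniform, the $e_j$ are independent uniform edges at $w$, and the $\omega(\ell)$ are independent and uniform. By biregularity, each $u_j$ is uniform on $\mathcal U$. For $e=(u,w)$, define
$$\lambda_e(\ell,s)=\sum_{a:\,\pi_e(a)=\ell}\lambda(u,a,s),\qquad \lambda_u=\sum_{a,s}\lambda(u,a,s).$$
The average of $\lambda_u$ over $\mathcal U$ is $\lambda^\top x^0$. We compare
$$Z_{i,t}=\frac1B\sum_{\ell}\sum_j\lambda_{e_j}\big(\ell,\omega(\ell)+z_i(j)\big)\qquad\text{with}\qquad \Lambda_i=\frac1B\sum_\ell\sum_j\lambda_{e_j}(\ell,\omega_{\ell j}),$$
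where, given the edges, the $\omega_{\ell j}$ are independent and uniform on $\mathbb Z_M$. The law of $\Lambda_i$ does not depend on $i$. Its mean is $\frac m{BM}\lambda^\top x^0=\lambda^\top x^0$.

*Coupling.* Condition on the edges. Put $\kappa_{j\ell}=\sum_s\lambda_{e_j}(\ell,s)$, and let $j(\ell)$ maximize $\kappa_{j\ell}$ over $j$. Set $\omega_{\ell,j(\ell)}=\omega(\ell)+z_i(j(\ell))$ and draw all other $\omega_{\ell j}$ afresh. The resulting array is independent and uniform, as required.

In $B(Z_{i,t}-\Lambda_i)$, the terms with $j=j(\ell)$ cancel. What remains is a sum over $\ell$ of independent variables with mean zero. The $\ell$-th has absolute value at most $\sum_{j\ne j(\ell)}\kappa_{j\ell}$. Since $B\ge1$ and $\kappa_{j\ell}^2\le\kappa_{j\ell}\kappa_{j(\ell)\ell}$,
$$\mathbb E\big[(Z_{i,t}-\Lambda_i)^2\mid e_1,\dots,e_m\big]\le\sum_\ell\Big(\sum_{j\ne j(\ell)}\kappa_{j\ell}\Big)^2\le\sum_{j\ne j'}\sum_\ell\kappa_{j\ell}\kappa_{j'\ell},\tag{7}$$
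where the last sum runs over ordered pairs.

*Decoding.* Give each $u$ the label distribution $a\mapsto\sum_s\lambda(u,a,s)/\lambda_u$, chosen arbitrarily if $\lambda_u=0$. For edges $e=(u,w)$ and $e'=(u',w)$, let $g(e,e')$ be the probability that independent draws $a,a'$ for $u,u'$ satisfy $\pi_e(a)=\pi_{e'}(a')$. Then
$$\sum_\ell\kappa_{j\ell}\kappa_{j'\ell}=\lambda_{u_j}\lambda_{u_{j'}}\,g(e_j,e_{j'}).$$
Label each $u$ by a draw from its distribution. Label each $w$ by choosing a uniform incident edge and projecting a fresh draw for its other endpoint. For $j\ne j'$, the expected fraction of satisfied edges equals $\mathbb E\,g(e_j,e_{j'})$. This expectation is therefore at most $\delta$.

*Truncation.* Let $E$ be the event that $\lambda_{u_j}\le\delta^{-1/4}$ for all $j$. Markov's inequality gives $\Pr(E^c)\le m\bar p\,\delta^{1/4}$. By (7) and the decoding bound,
$$\mathbb E[(Z_{i,t}-\Lambda_i)^2\mathbf 1_E]\le m^2\delta^{-1/2}\delta.$$
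The expectation in the lemma is thus at most $m\delta^{1/4}+\bar p\cdot m\bar p\,\delta^{1/4}$. ∎

**Proof of Proposition 3.** Let $d\sim\mathbb P\in\mathcal A$, and let $\lambda(d)$ minimize (5) at $x^0$. It can be chosen measurably among the finitely many vertices of the dual linear program.

Draw a uniform test $t$ independently of $d$, and put $D_i=|\mathcal T|\,d_{i,t}$. The law of $D_i$ is an average of members of $F_i$, so it lies in $F_i$ by convexity. Apply Lemma 4 conditionally on $d$, with $\lambda=\lambda(d)$. For $z,z'\ge0$ we have $|(p_i-z)_+-(p_i-z')_+|\le\min\{|z-z'|,\bar p\}$. Therefore
$$\begin{aligned}\mathbb E R(x^0,d)&=\mathbb E[\lambda^\top x^0]+\sum_i\mathbb E\big[D_i(p_i-Z_{i,t})_+\big]\\&\ge\mathbb E[\lambda^\top x^0]+\sum_i\mathbb E\big[\min\{D_i,1\}(p_i-\Lambda_i)_+\big]-\Delta.\end{aligned}\tag{8}$$

All $\Lambda_i$ have the same unconditional law, with mean $\mathbb E[\lambda^\top x^0]$. Draw one variable $\Lambda$ from this law. Then draw each $D'_i$ from the conditional law of $D_i$ given $\Lambda_i=\Lambda$. Each pair $(D'_i,\Lambda)$ has the law of $(D_i,\Lambda_i)$, so the law of $D'$ belongs to the seed's ambiguity set.

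Every allocation $y$ that is feasible for the seed at demand $D'$ satisfies
$$\sum_ip_iy_i\le\Lambda+\sum_i\min\{D'_i,1\}(p_i-\Lambda)_+.$$
Maximizing over $y$ and taking expectations shows that the right side of (8) is at least $\overline V-\Delta$. ∎

**Proof of Proposition 4.** Let $\mathcal L_k$ be the Label Cover instance of $\chi_k$. Add a symbol $\bot$ to both alphabets, with $\pi_e(\bot)=\bot$. Form the product instance, whose vertices, edges and labels are $K$-tuples and whose projections act by coordinate. Its graph is biregular, and we write $\mathcal U$ for its left side.

Let $\mathcal L^{(k)}$ be this product with left labels restricted to those whose $k$-th coordinate is not $\bot$. Fixing the edges in all other coordinates turns a labeling of $\mathcal L^{(k)}$ into a labeling of $\mathcal L_k$, with any right label $\bot$ replaced arbitrarily. Satisfied edges remain satisfied. Averaging over the fixed edges gives $\mathrm{val}(\mathcal L^{(k)})\le\mathrm{val}(\mathcal L_k)$.

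The instances $\mathcal I(\mathcal L^{(k)})$ have the same tests, and hence the same demands. Keep one copy of the demands and $K$ disjoint pools of resources. Demand $(i,t)$ may be served at price $p_i$ from any pool $k$, using the recipe of $\mathcal I(\mathcal L^{(k)})$.

Let $\xi_k(x)$ be $|\mathcal U|$ times the largest capacity in pool $k$, and set $\mathcal X(b)=\{x\ge0:\sum_k\xi_k(x)\le1\}$. This set is described by one linear inequality for each choice of one resource per pool. As $K$ is fixed, the construction has polynomial size.

Suppose $\chi_k$ is the only unsatisfiable formula. Spending the whole budget on pool $k$ earns at least $\overline V-\Delta$ by Proposition 3, whose bound does not depend on the alphabets.

For the other inequality, use perfect labelings in the coordinates $k'\ne k$ and $\bot$ in coordinate $k$. This one labeling satisfies every edge of $\mathcal L^{(k')}$ for every $k'\ne k$. Take the demands and resource prices that it defines in the proof of Proposition 2, with the same $s$ in all these pools. Then (6) holds in all of them simultaneously. In pool $k$ use flat prices, under which no activity has a positive margin. Weak duality gives
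$$R(x,d)\le\sum_{k'\ne k}\xi_{k'}(x)+\bar p\,\xi_k(x)+\sum_{i,t}d_{i,t}\big(p_i-q_i\mathbf 1\{\zeta_t<1/q_i\}\big)_+.$$
Taking expectations and the infimum over the $\nu_i$, as before, yields $\mathrm{Rev}(x)\le\underline V+\bar p\,\xi_k(x)$. ∎

### A.2. Proofs for Moment-Based Ambiguity Sets

**Proof of Theorem 2.** Part (i) follows from Propositions 5 and 6, since the stated condition on $\rho$ is equivalent to $T\ge e$.

For (ii), $\mathbb F_\rho$ contains $\mathbb F_{\rho'}$ for every $\rho'<1/\alpha$. The bound $1/L$ tends to zero as $\rho'\uparrow1/\alpha$.

For (iii), $T/L\ge1$ gives $\sqrt{\rho^2+(T/L-1)^2}\le\rho+T/L-1$. Hence $\varphi\ge1-\rho/2$ for small $\rho$, and Proposition 6 gives the matching bound.

For (iv), Proposition 5 and the choice of $x^\circ$ give
$$\mathrm{Rev}(x^\circ)-c^\top x^\circ\ge\varphi\,\mathrm{Rev}^\circ(x^\circ)-c^\top x^\circ\ge\varphi\,\mathrm{Rev}^\circ(x)-c^\top x\ge\varphi\,\mathrm{Rev}(x)-c^\top x.$$

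Finally, in the instance that begins the proof of Lemma 3, replace $(\mu_i,\rho_i)$ by nearby rationals $(\mu'_i,\rho'_i)$ with $\rho'_i\le\rho_i$. The maps
$$d\mapsto\mu'_i\big(1+(\rho'_i/\rho_i)(d/\mu_i-1)\big)\qquad\text{and}\qquad d\mapsto(\mu_i/\mu'_i)\,d$$
carry the old marginal set into the new one and the new one into the old one, respectively. If $\rho_i=0$, scaling alone suffices. Both maps move demand by a uniformly small amount in $L^1$. So $\mathrm{Rev}$ and $\mathrm{TL}$ change arbitrarily little, and the seed can be taken to have rational moments. ∎

Both remaining proofs use the following estimate. Put
$$T_i=\frac{h_i}{1-\alpha^2\rho_i^2}\in[1,T],\qquad X_i=\frac{d_i}{\mu_ih_i}.$$
Under any law in $F_i$, we have $\mathbb E(1-X_i)^2\le(1-1/h_i)^2+\rho_i^2/h_i^2=\rho_i^2/h_i$. Hence, under any law in $F_i^\beta$,
$$\mathbb E(1-X_i)^2\le\frac{\rho_i^2}{\beta h_i}=1-\frac1{T_i}.\tag{9}$$

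**Proof of Proposition 5.** Since $\mathbb P^\circ\in\mathcal A$, only the first inequality needs proof. The revenue $R(x,d(\zeta))$ is nonincreasing in $\zeta$, so its lowest $\beta$-fraction corresponds to $\zeta>1-\beta$. Substituting $\zeta=1-\beta+\beta u$ gives
$$\mathrm{Rev}^\circ(x)=\int_0^1R(x,\hat d(u))\,du,\qquad \hat d_i(u)=\mu_ih_i\,\mathbf 1\{u\le1/T_i\}.$$
Let $y(u)$ be a piecewise constant optimal recourse for $\hat d(u)$, and put $\bar y=\int_0^1y(u)\,du$. Then $p^\top\bar y=\mathrm{Rev}^\circ(x)$. For any $L'\ge L$, consider the rule
$$\mathbf y_j(d)=T_i\,\bar y_j\min\{1/L',X_i\},\qquad i=i(j).$$

*Feasibility.* The slopes $T_i\bar y_j/(\mu_ih_i)$ sum to at most one over $J_i$, because $\sum_{j\in J_i}\bar y_j\le\mu_ih_i/T_i$. The caps are $v_j=T_i\bar y_j/L'$. Let $W(u)=\min\{1/u,T\}$, whose integral over $(0,1)$ is $L$. If $y_j(u)>0$, then $u\le1/T_i$, and so $W(u)\ge T_i$. Consequently,
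$$Av\le\frac1{L'}\int_0^1W(u)\,Ay(u)\,du\le x.$$

*Revenue.* By Lemma 1, it suffices to show that $T_i\,\mathbb E\min\{1/L',X_i\}\ge\varphi$ under every law in $F_i^\beta$.

In the first and third cases of the definition of $\varphi$, take $L'=\max\{2,L\}=1/\varphi$. For $X\ge0$ and $L'\ge2$,
$$\min\{1/L',X\}\ge\frac{X(2-X)}{L'}=\frac{1-(1-X)^2}{L'}.$$
The claim then follows from (9).

In the second case, $\beta=1$ and $T_i=h_i$, and we take $L'=L$. Writing $\min\{a,b\}=(a+b-|a-b|)/2$ and applying Cauchy–Schwarz gives Scarf's bound
$$\mathbb E\min\{T_i/L,\ d_i/\mu_i\}\ge\phi(T_i),\qquad \phi(\tau)=\tfrac12\Big(1+\tau/L-\sqrt{\tau-1+(\tau/L-1)^2}\Big).$$
Here $\varphi=\phi(T)$, and $\phi(\tau)$ is the smaller root of
$$Q_\tau(z)=4(1-z)(\tau/L-z)-(\tau-1).$$
Since $Q_T(1/L)=-(T-1)(1-2/L)^2\le0$, we have $\varphi\le1/L\le1$. It follows that $Q_1(\varphi)\ge0$. Also $Q_T(\varphi)=0$, and $Q_\tau$ is affine in $\tau$, so $Q_{T_i}(\varphi)\ge0$. Finally, $\varphi$ is at most $(1+T_i/L)/2$, the minimizer of $Q_{T_i}$. Hence $\varphi\le\phi(T_i)$. ∎

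**Proof of Proposition 6.** For the first bound we may assume $T>1$. Take one unit of resource and products $i=0,\dots,n$ with a common mean $\mu>1$. Choose $\rho_i$ so that $T_i=T^{i/n}$, and set $p_i=T_i$.

The law of $\hat d_i$ belongs to $F_i^\beta$, so $f_{F_i^\beta}(v)\le v/T_i$ for $v\ge0$. Lemmas 1 and 2 give $\mathrm{TL}\le1$.

Under any joint law with marginals in the sets $F_i^\beta$, (9) and Markov's inequality give
$$\Pr(d_i<1)\le\frac{1-1/T_i}{(1-1/\mu)^2}.$$
Whenever $d_i\ge1$, the firm can earn $T_i$. So $\Pr(R\ge T_i)\ge1/T_i-o(1)$ as $\mu\to\infty$, uniformly in the law. With $T_{-1}=0$,
$$\mathrm{Rev}\ge\sum_{i=0}^n\frac{T_i-T_{i-1}}{T_i}-o(1)=1+n(1-T^{-1/n})-o(1).$$
Letting $\mu\to\infty$ and then $n\to\infty$ gives $\gamma\le1/L$.

For the second bound, let $\beta=1$, $0<\rho\le1$ and $a=\sqrt\rho$. Take one resource with capacity $1+a$, which can be rescaled to one. Product 1 has price $2$, mean $1$ and standard deviation at most $\rho$. Product 2 has price $1$ and deterministic demand $1+a$. Then $R=1+a+\min\{d_1,1+a\}$, and Scarf's bound gives
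$$\mathrm{Rev}\ge1+a+\tfrac12\big(2+a-\sqrt{\rho^2+a^2}\big)\ge2+a-\frac{\rho^2}{4a}.$$
If $d_1=1\pm\rho$ with equal probabilities, a rule with cap $v$ on product 1 earns at most
$$\min\{v,1-\rho\}+\min\{v,1+\rho\}+(1+a-v)\le2+a-\rho$$
in expectation. The ratio of the last two bounds is $1-\rho/2+O(\rho^{3/2})$. ∎
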